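# CONVERGENCE RATES OF EMPIRICAL ESTIMATES: FROM INDEPENDENT TO MIXING SAMPLES WITHOUT UNIFORM CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the empirical optimal value of a stochastic program with cost bounded below converges at the rate $N^{-\gamma}$, $0<\gamma<1$, for independent observations. We prove that it then converges at the rate $N^{-\gamma+o(1)}$ for every stationary sequence with the same marginal law that is both $\rho$-mixing and $\beta$-mixing. This includes every $\phi$-mixing sequence, however slowly it mixes. If the mixing coefficients decrease like a sufficiently high power of $1/\ln k$, the rate $N^{-\gamma}$ is preserved exactly. No dimension, continuity, convexity or entropy assumption is made, and the uniform law of large numbers may fail. Neither mixing condition can be dropped.

The result follows from a moment inequality that compares any nonnegative, symmetric, subadditive function of a stationary sample with the same function of an independent sample. We also apply the inequality to approximate solutions, and to convex chance constrained programs with arbitrarily many constraints.

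**Key words:** stochastic programming, empirical estimate, chance constraint, mixing sequence, subadditive statistic, broken sample.

## 1. Introduction

Let $\xi$ be a random element of a standard Borel space $Z$, with law $\mu$. Let $X$ be a nonempty Borel subset of a Polish space, and let $g$ and $g_i$, $i=1,2,\dots$, be real Borel functions on $X\times Z$. The number $\ell$ of functions $g_i$ may be infinite. Put

$$K(z)=\{x\in X:\ g_i(x,z)\le0\ \text{for all } i\},\qquad p(x)=P\{x\in K(\xi)\}.$$

We consider the two classical deterministic equivalents, with the convention $\inf\emptyset=+\infty$.

I. Find $v=\inf\{Eg(x,\xi):\ x\in X\}$.

II. Find $v(\alpha)=\inf\{Eg(x,\xi):\ x\in X,\ p(x)\ge\alpha\}$.

The law $\mu$ is unknown, and we observe a strictly stationary sequence $\xi^1,\xi^2,\dots$ with marginal law $\mu$. Replacing $\mu$ by the empirical measure of the first $N$ observations gives the expectation $E_N$, the function $p_N$ and the estimates $v_N$, $v_N(\alpha)$. An asterisk, as in $v_N^*$, means that the quantity is computed from *independent* observations with law $\mu$.

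Kaňková and Lachout [11] asked for which $\gamma$ one has

$$P\{N^\gamma|v_N-v|>t\}\to0\qquad\text{for every }t>0. \tag{1}$$

They asked the same about $v_N(\alpha)$ and about the squared errors of the solutions. For bounded Lipschitz costs on a compact subset of $\mathbb R^n$ they obtained $\gamma<1/2$ under independence, and $\gamma<1/(n+2)$ under $\phi$-mixing with summable coefficients. For a class of problems II with $\ell$ random right-hand sides, their bounds were $1/(2\ell)$ and $1/((n+2)\ell)$. Their two ranges agreed only when the cost is a finite sum of products of a function of $x$ and a function of $z$. This leaves a basic question: *can weak dependence really make a stochastic program harder to estimate?*

Later work answers it under structural assumptions. Empirical process theory gives the independent rate under conditions on the entropy and on the speed of mixing or regeneration; see Doukhan, Massart and Rio [6], Levental [13], and Deb and Mukherjee [4]. There are also sharp results for the square loss [23]. Uniform bounds of this kind pass to optimal values, as in [15]. Optimal values, however, often converge when there is no uniform convergence at all. Convex costs in high dimension [14, 19] and general convex chance constraints [3] are important examples.

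The standard tool that needs no structure is coupling with independent blocks. It transfers uniform laws of large numbers (Nobel and Dembo [16]), but it shortens the sample (Yu [22]). For bounded costs and $\beta(k)=O(k^{-a})$, it turns the exponent $\gamma$ into $\gamma a/(\gamma+a)$. It loses a power of $\ln N$ under geometric mixing, and it gives no positive exponent under logarithmic mixing.

We show that, for costs bounded below and exponents below one, the answer to the question is no. Neither $\phi$-mixing nor the weaker combination of $\rho$-mixing and $\beta$-mixing lowers the exponent of the optimal value (Theorem 1). The reason is a comparison inequality for all subadditive statistics (Theorem 2), which to our knowledge is new. Theorems 3 and 4 apply it to problem II.

The proof doubles the length of the dependent blocks step by step, as Ibragimov [9] and Shao [20] did for real sums. At each step we delete a small proportion of the blocks, in a way that does not bias them. The surviving neighbours are then nearly independent in the $\chi^2$ sense. A symmetric statistic cannot see which blocks were neighbours, so the remaining dependence does not accumulate with the number of pairs. This last fact is the second moment bound from the broken sample problem (Bai and Hsing [1]; see also [10]).

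## 2. Some auxiliary definitions

**Definition 1.** For random elements $Y,Y'$, let $\rho(Y,Y')$ be the supremum of the correlations between square integrable functions of $Y$ and of $Y'$. Let $\beta(Y,Y')$ be the largest difference, over measurable sets, between their joint law and the product of their laws. The coefficients $\rho(k)$ and $\beta(k)$ are the suprema over $m$ of these quantities for $Y=(\xi^1,\dots,\xi^m)$ and $Y'=(\xi^{m+k},\xi^{m+k+1},\dots)$. We put

$$\varepsilon(k)=\rho(k)+\sqrt{\beta(k)},\qquad S_N(\theta)=\sum_{j\ge0:\ 2^j\le N}\varepsilon(2^j)^\theta .$$

The sequence is *$(\rho,\beta)$-mixing* if $\varepsilon(k)\to0$.

The function $\varepsilon$ is nonincreasing. For a $(\rho,\beta)$-mixing sequence and any $\theta>0$ we have $S_N(\theta)=o(\ln N)$. The sums $S_N(\theta)$ are bounded if $\varepsilon(k)=O((\ln k)^{-a})$ with $a>1/\theta$.

The $\phi$-mixing coefficients satisfy $\beta\le\phi$ and $\rho\le2\sqrt\phi$ [2], so $\varepsilon\le3\sqrt\phi$. The assumption of [11] is equivalent to $\sum_k\phi(k)<\infty$. It implies $\varepsilon(k)=O(k^{-1/2})$, and hence that $S_N(\theta)$ is bounded for every $\theta>0$. Stationary reversible geometrically ergodic Markov chains are also $(\rho,\beta)$-mixing [2, 18], although they need not be $\phi$-mixing.

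**Definition 2.** A *subadditive statistic* is a function $H$ from finite lists of points of $Z$ to $[0,\infty)$ that is universally measurable for each length, is invariant under permutations, vanishes on the empty list, and satisfies

$$H(z_1,\dots,z_{k+m})\le H(z_1,\dots,z_k)+H(z_{k+1},\dots,z_{k+m}).$$

We write $H_N=H(\xi^1,\dots,\xi^N)$.

If $\Psi\ge0$ is a convex function of a finitely supported probability measure, then

$$H(z_1,\dots,z_m)=m\,\Psi\Big(\frac1m\sum_{i=1}^m\delta_{z_i}\Big) \tag{2}$$

is subadditive. The functionals used below are suprema of Borel functions over $X$, so they have the required measurability.

**Definition 3.** A function $c$ on a convex set is *strongly convex* with parameter $\sigma>0$ if, for all $x,y$ and $0\le\lambda\le1$,

$$c(\lambda x+(1-\lambda)y)\le\lambda c(x)+(1-\lambda)c(y)-\lambda(1-\lambda)\sigma\|x-y\|^2 .$$

If $y$ minimizes such a function, then $c(x)\ge c(y)+\sigma\|x-y\|^2$.

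We write $\|U\|_r=(E|U|^r)^{1/r}$. Constants denoted by $C$ may change from line to line.

## 3. Main results

### a) Deterministic equivalent I

To treat solutions together with values, suppose that $\bar x$ is optimal in problem I, and let $d\ge0$ be a Borel function on $X$. Typical choices are multiples of $\|x-\bar x\|^2$ or of $Eg(x,\xi)-v$. Define

$$R_N=\sup_{x\in X}\,[\,d(x)+E_Ng(\bar x,\xi)-E_Ng(x,\xi)\,].$$

Every $x$ with $E_Ng(x,\xi)\le v_N+\eta$ satisfies $d(x)\le R_N+\eta$. Thus $R_N$ controls all exact and approximate empirical solutions.

**Theorem 1.** *Let the stationary sequence be $(\rho,\beta)$-mixing, let $0<\gamma<1$, and put $\theta=\min(1/2,1-\gamma)$.*

1. *Let $g$ be bounded below and $v$ finite. If $v_N^*-v=O_P(N^{-\gamma})$, then there is $C$ such that, for all $N$,*
$$E|v_N-v|\le Ce^{CS_N(\theta)}N^{-\gamma}.$$
2. *Let $g$ and $d$ be bounded and let $\bar x$ be optimal. If $R_N^*=O_P(N^{-\gamma})$, then $ER_N$ satisfies a bound of the same form.*

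*These bounds are always $N^{-\gamma+o(1)}$. They are $O(N^{-\gamma})$ if $\sum_j\varepsilon(2^j)^\theta<\infty$.*

In particular, if (1) holds for independent observations with an exponent $\gamma<1$, then it holds with every smaller exponent for every stationary $\phi$-mixing sequence. Theorem 1 is a consequence of the following finite sample inequality.

**Theorem 2.** *Let $0<\kappa\le1$, $r\ge2$, $r\kappa>1$ and $\theta=\min(1/2,\kappa)$. There is a constant $C$, depending only on $\kappa$ and $r$, such that for every strictly stationary sequence, every subadditive statistic $H$ and every $N$,*

$$\|H_N\|_r\le Ce^{CS_N(\theta)}A_NN^\kappa,\qquad A_N=\|H_1\|_r+\max_{1\le m\le N}\frac{EH_m^*}{m^\kappa}. \tag{3}$$

*If moreover the sequence is a Markov chain and $\varepsilon(\tau)\le1/4$, then*

$$\|H_N\|_r\le C\tau^{1-\kappa}A_NN^\kappa. \tag{4}$$

For the statistics (2) and $\kappa=1-\gamma$, inequality (4) gives the rate $(N/\tau)^{-\gamma}$, with no logarithmic factor. Theorem 2 is proved in the Appendix.

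*Proof of Theorem 1.* Put $\kappa=1-\gamma$ and fix $r\ge2$ with $r\kappa>1$. The functional

$$\Psi(Q)=\Big(v-\inf_x\int g(x,z)\,Q(dz)\Big)^+$$

is convex and bounded. Define $H$ by (2). By hypothesis, the variables $m^{-\kappa}H_m^*$ are bounded in probability. Lemma 3 of the Appendix, applied to the independent sequence with $q=1$, shows that they are bounded in $L^r$. Hence $\sup_NA_N<\infty$, and (3) gives the required bound for $E(v-v_N)^+$.

Since $v_N\le E_Ng(x,\xi)$ for each $x$, we have $Ev_N\le v$. Therefore $E|v_N-v|\le2E(v-v_N)^+$, which proves part 1.

For part 2, apply the same argument to the bounded, nonnegative, convex functional

$$\Psi(Q)=\sup_x\Big[d(x)+\int(g(\bar x,z)-g(x,z))\,Q(dz)\Big].\qquad\square$$

**Remarks.**

1. For bounded, uniformly Lipschitz costs on a compact subset of $\mathbb R^n$, the independent rate is $N^{-1/2}$ [21]. Hence (1) holds for all $\gamma<1/2$ under $\phi$-mixing of any speed.
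2. Suppose in addition that $X$ is convex and that every $g(\cdot,z)$ is strongly convex with parameter $\sigma$. Let $x_N$ be the empirical solution and $d(x)=\frac\sigma2\|x-\bar x\|^2$. Since $d(x)\le\sigma\|x-x_N\|^2+\sigma\|\bar x-x_N\|^2$, we get $R_N\le2(E_Ng(\bar x,\xi)-v_N)$. For independent observations the mean of this bound is $O(1/N)$, by the stability estimate of [19]. Thus $N^\gamma\|x_N-\bar x\|^2\to0$ in probability for every $\gamma<1$ and every $(\rho,\beta)$-mixing sequence.
3. Part 2 also covers nonstandard rates, such as the bound $R_N^*=O_P(N^{-2/3})$ behind cube root asymptotics [12].

The next three examples show why the restrictions in Theorem 1 are needed. In each of them $g$ takes only the values 0 and 1, $v=1$, and $v-v_N^*=1/N$ almost surely.

**Example 1 ($\beta$-mixing cannot be dropped).** Let $Z=[0,1]^{\mathbb N}$, with the product of uniform laws. At each step, redraw every coordinate independently with probability $1/2$. The transition operator is a tensor product of self-adjoint operators with eigenvalues $1$ and $1/2$, so $\rho(k)=2^{-k}$.

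Let $X$ consist of the finite lists in $Z$ in which any two points agree in some coordinate. Put $g(x,z)=0$ if $z$ occurs in $x$, and $g(x,z)=1$ otherwise. Almost surely, two independent observations agree in no coordinate, whereas any two observations of the chain agree in some coordinate. Thus $v_N=0$ for all $N$, and even consistency fails.

**Example 2 ($\rho$-mixing cannot be dropped).** Let $X=Z=(0,1)$, $g(x,z)=\mathbf 1\{x\ne z\}$ and $a>0$. The chain stays at $z$ with probability $1-z$. Otherwise it is redrawn from the density $(a+1)y^a$. Its stationary density is $az^{a-1}$, and $\beta(k)=O(k^{-a})$ [5].

The holding times have finite mean, and they exceed an integer $t\ge1$ with probability

$$(a+1)\int_0^1(1-z)^tz^a\,dz\ge c\,t^{-a-1}.$$

So, with probability tending to one, some value is repeated at least $N^{1/(a+1)}/\ln N$ times in the sample. Relation (1) therefore fails for $\gamma>a/(a+1)$.

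**Example 3 (the rate $1/N$ need not be preserved exactly).** Take the same program, and let the chain be redrawn from the uniform law with probability $1/2$ at each step. Then $\phi(k)\le2^{-k}$. The longest run has length of order $\ln N$, so $N(v-v_N)\to\infty$ in probability.

### b) Deterministic equivalent II

Fix $\alpha\in(0,1)$ and put $c(x)=Eg(x,\xi)$. We use the following assumptions.

i) $X\subset\mathbb R^n$ is compact and convex. The cost $g$ is bounded and is Lipschitz in $x$ uniformly in $z$, and $c$ is convex.

ii) The functions $g_i(\cdot,z)$, finite or countable in number, are convex and continuous on $X$.

iii) The function $p$ is logarithmically concave on $X$, and $p(x_0)>\alpha$ for some $x_0\in X$.

iv) The function $c$ is strongly convex with parameter $\sigma>0$.

By Prékopa's theorem [17], $p$ is logarithmically concave if $g_i(x,z)=f_i(x)-z_i$, the $f_i$ are convex, and the finite dimensional laws of $\xi$ are logarithmically concave.

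These assumptions do not imply uniform convergence of $p_N$. For example, let $X$ be the unit disc. Choose unit vectors $u_1,u_2,\dots$ and numbers $h_i>0$ with $\langle u_i,u_j\rangle\le1-h_i$ for $j\ne i$. Let $g_i(x,z)=\langle u_i,x\rangle-z_i$, and let the components $\xi_i$ be independent and uniform on $[1-h_i,1+h_i]$. Then $p(u_i)=1/2$ for all $i$. Yet for every $N$ there is almost surely an $i$ with $p_N^*(u_i)=1$.

Let $x(\alpha)$ denote an optimal solution, and $x_N(\alpha)$ any measurable choice of empirical optimal solution.

**Theorem 3.** *Assume i), ii), iii), and let the stationary sequence be $(\rho,\beta)$-mixing. Then the empirical problem is feasible with probability tending to one, and for every $\gamma<1/2$*

$$N^\gamma|v_N(\alpha)-v(\alpha)|\to0\quad\text{in probability}.$$

*If moreover iv) holds, then also $N^\gamma\|x_N(\alpha)-x(\alpha)\|^2\to0$ in probability for every $\gamma<1/2$.*

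The range of exponents depends on neither $n$, nor $\ell$, nor the speed of mixing. For independent observations and finitely many random right-hand sides, estimates of this kind follow from the stability theory of Henrion and Römisch [8]. We deduce Theorem 3 from a bound that needs no assumption on $\mu$ beyond the convexity of $c$. Put $\omega_N=\sup_{x\in X}|E_Ng(x,\xi)-c(x)|$.

**Theorem 4.** *Assume i) and ii), and let $r>2$. There is $C$, depending only on $r$, such that the following holds for every strictly stationary sequence, with*

$$t_N=Ce^{CS_N(1/2)}\sqrt{\frac{n\ln(N+1)}N}.$$

*For each nonempty compact convex $T\subset X$ and each $t>0$,*

$$P\Big\{\max_Tp_N>\max_Tp+t\Big\}\le(t_N/t)^r. \tag{5}$$

*Moreover, with probability at least $1-2(t_N/t)^r$,*

$$v(\alpha-t)-\omega_N\le v_N(\alpha)\le v(\alpha+t)+\omega_N. \tag{6}$$

Theorem 4 is proved in the Appendix.

*Proof of Theorem 3.* The sets $K(z)$ are closed, so $p$ and $p_N$ are upper semicontinuous. Hence the infima in both problems are attained when they are finite.

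By iii), the convex constraint $\ln(\alpha/p(x))\le0$ on $\{x\in X:p(x)>0\}$ satisfies Slater's condition. Let $\lambda\ge0$ be a Lagrange multiplier. Then $c+\lambda\ln(\alpha/p)$ attains its minimum $v(\alpha)$ at $x(\alpha)$. Put $\sigma=0$ if iv) is not assumed. For $0<t\le\alpha/2$ it follows that

$$p(x)\ge\alpha-t\quad\Longrightarrow\quad c(x)\ge v(\alpha)-\frac{2\lambda t}\alpha+\sigma\|x-x(\alpha)\|^2. \tag{7}$$

Also $p((1-s)x(\alpha)+sx_0)\ge\alpha(p(x_0)/\alpha)^s$ for $0\le s\le1$. By the convexity of $c$, this gives $v(\alpha+t)\le v(\alpha)+Ct$ for small $t>0$.

Fix $r=3$. The quantity $\omega_N$ is a bounded convex functional of the empirical measure, and $E\omega_m^*=O(m^{-1/2})$ [21]. By Theorem 2, $\omega_N=O_P(t_N)$. Take $t=Mt_N$, which is $N^{-1/2+o(1)}$ for fixed $M$. For large $M$, both (6) and $\omega_N\le t$ hold with probability as close to one as we wish. On this event, for large $N$, the empirical problem is feasible and

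$$|v_N(\alpha)-v(\alpha)|\le C_1t,\qquad c(x_N(\alpha))\le v(\alpha)+C_1t.$$

This proves the first assertion.

Under iv), choose $C_2$ with $\sigma C_2^2>C_1+2\lambda/\alpha$. Consider the $2n$ compact convex sets

$$T_j^\pm=\{x\in X:\ c(x)\le v(\alpha)+C_1t,\ \ \pm(x-x(\alpha))_j\ge C_2\sqrt t\,\}.$$

By (7), $p<\alpha-t$ on each of them. By (5), outside an event of probability at most $2nM^{-3}$, none of them contains an empirically feasible point. Then $\|x_N(\alpha)-x(\alpha)\|^2\le nC_2^2t$. $\square$

## 4. Appendix

We first prove three lemmas. The first turns weak dependence into small $\chi^2$ dependence by a deletion that causes no bias. Its peeling step adapts the familiar orientation of a sparse graph with small out-degrees (compare Hakimi [7]).

**Lemma 1.** *Let $Y,Y'$ be random elements of a standard Borel space $\mathcal Y$ with the same law $\nu$. Put $\rho=\rho(Y,Y')$ and $\beta=\beta(Y,Y')$. Suppose that $0<\delta\le1/20$ and $2(\rho+\sqrt\beta)\le\delta$. Using additional randomization, one can declare each of $Y,Y'$ deleted or kept so that:*

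1. *$P\{Y\text{ is deleted}\mid Y\}=P\{Y'\text{ is deleted}\mid Y'\}=\delta$.*
2. *If deleted elements are replaced by a new symbol $\partial$, the resulting pair has a density $h$ with respect to $\tilde\nu\otimes\tilde\nu$, where $\tilde\nu$ gives mass $\delta$ to $\partial$ and equals $(1-\delta)\nu$ on $\mathcal Y$. This density satisfies*
$$\int(h-1)^2\,d(\tilde\nu\otimes\tilde\nu)\le8\delta .$$

*Proof.* Let $\pi$ be the joint law, and let $\pi-\nu\otimes\nu=\pi^+-\pi^-$ be the Jordan decomposition. Both parts have mass $\beta$, and $\pi^+\le\pi$, $\pi^-\le\nu\otimes\nu$. For measurable $D,D'$ put $x=\sqrt{\nu(D)\nu(D')}$. Then

$$\pi^+(D\times D')\le\rho x+\min(\beta,x^2)\le(\rho+\sqrt\beta)x\le\frac\delta4\big(\nu(D)+\nu(D')\big). \tag{8}$$

Start with $D_0=D_0'=\mathcal Y$. Let $D_{j+1}$ consist of the points of $D_j$ at which the $\nu$-density of $\pi^+(\cdot\times D_j')$ exceeds $\delta$. Define $D_{j+1}'\subset D_j'$ in the same way from $\pi^+(D_j\times\cdot)$. Both $\delta\nu(D_{j+1})$ and $\delta\nu(D'_{j+1})$ are at most $\pi^+(D_j\times D_j')$. So (8) gives

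$$\nu(D_{j+1})+\nu(D_{j+1}')\le\tfrac12\big(\nu(D_j)+\nu(D_j')\big).$$

Hence the ranks $j(y)=\max\{j:y\in D_j\}$ and $j'(y')=\max\{j:y'\in D_j'\}$ are finite almost everywhere.

Let $\pi_1$ be the restriction of $\pi^+$ to $\{j(y)\le j'(y')\}$. Put $\pi_2=\pi^+-\pi_1$ and $\pi_0=\pi-\pi^+\le\nu\otimes\nu$. If $j(y)=j$, then $y\notin D_{j+1}$, and the condition $j(y)\le j'(y')$ means $y'\in D_j'$. Thus the first marginal of $\pi_1$ is at most $\delta\nu$. In the same way, the second marginal of $\pi_2$ is at most $\delta\nu$.

Introduce a random label $I\in\{0,1,2\}$ with $P\{(Y,Y')\in\cdot,\ I=i\}=\pi_i$. Then $e(y)=P\{I=1\mid Y=y\}\le\delta$. Delete $Y$ if $I=1$. Otherwise delete it with probability $(\delta-e(Y))/(1-e(Y))$, which is at most $\delta$. Treat $Y'$ in the same way, using the label 2 and an independent coin. Assertion 1 follows, and both marginals of the new pair equal $\tilde\nu$.

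We bound $\int h^2$ on the four parts of the product space.

* If both elements are kept, then $I=0$. So on $\mathcal Y\times\mathcal Y$ the density exists and is at most $(1-\delta)^{-2}$. This part contributes at most $(1-\delta)^{-2}$.
* Put $b(y)=P\{I=2\mid Y=y\}$, so that $\int b^2d\nu\le\beta\le\delta^2/4$. On $\mathcal Y\times\{\partial\}$ the law has $\nu$-density at most $\delta+b$. This part contributes at most
$$\frac{\int(\delta+b)^2d\nu}{\delta(1-\delta)}\le\frac{5\delta}{2(1-\delta)}.$$
The same holds on $\{\partial\}\times\mathcal Y$.
* Both elements are deleted with probability at most $\delta^2+\beta\delta\le2\delta^2$. This part contributes at most $4\delta^2$.

For $\delta\le1/20$ the total is at most $1+8\delta$. $\square$

The next lemma is a form of the broken sample bound [1, 10]. What matters is that its error factor does not depend on $m$. We include a short proof.

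**Lemma 2.** *Let $(W_i,W_i')$, $i=1,\dots,m$, be independent identically distributed pairs. Suppose that each has density $h$ with respect to the product of its marginals, and that $\chi=\int(h-1)^2<1$. Let $\Phi\ge0$ be a function of the $2m$ variables that is invariant under permutations of $W_1',\dots,W_m'$. Let $E_0$ denote expectation when all $2m$ variables are independent. Then*

$$E\Phi\le E_0\Phi+\Big(\frac\chi{1-\chi}\,E_0\Phi^2\Big)^{1/2}.$$

*Proof.* Put $u=h-1$. It integrates to zero in each variable. By the invariance of $\Phi$ we have $E\Phi=E_0[\Phi L]$, where, summing over permutations $\varsigma$,

$$L=\frac1{m!}\sum_\varsigma\prod_{i=1}^m\big(1+u(W_i,W'_{\varsigma(i)})\big)=1+\sum_{k=1}^m\frac{(m-k)!}{m!}\sum_{|I|=|J|=k}U_{I,J}.$$

Here $U_{I,J}$ is the sum of $\prod_{i\in I}u(W_i,W'_{f(i)})$ over the $k!$ bijections $f:I\to J$. Each such product has second moment $\chi^k$, so $E_0U_{I,J}^2\le(k!)^2\chi^k$.

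Terms with different pairs $(I,J)$ are orthogonal. Indeed, some variable occurs in only one of them, and integrating over that variable gives zero. Therefore

$$E_0(L-1)^2\le\sum_{k=1}^m\Big[\frac{(m-k)!}{m!}\binom mk k!\Big]^2\chi^k=\sum_{k=1}^m\chi^k.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

Lemma 2 bounds a first moment by means of a second moment. The following lemma allows us to return to first moments.

**Lemma 3.** *Let $0<\kappa\le1$ and $r\kappa>1$. There are $\eta\in(0,1)$ and $C$, depending only on $\kappa$ and $r$, with the following property. Let $H$ be a subadditive statistic, and let the stationary sequence satisfy $\rho(q)\le\eta$ for some $q\ge1$. Suppose that a finite number $a$ satisfies*

$$a\ge q\|H_1\|_r,\qquad P\{H_k>ak^\kappa\}\le\eta\quad(1\le k\le N).$$

*Then $\|H_k\|_r\le Cak^\kappa$ for $1\le k\le N$.*

*Proof.* Choose $\eta$ so that $\lambda=2^{1/r}+(2\eta)^{1/r}<2^\kappa$. Put $u_k=\|H_k\|_r$. Subadditivity gives $u_k\le ku_1$, so $u_k\le a$ for $k\le q$.

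For $k>q$ write $k=2s+w$ with $s\ge1$ and $w\in\{q-1,q\}$. Let $U$ and $V$ be the values of $H$ on the first $s$ and the last $s$ of the $k$ observations. The middle observations contribute at most $a$ in $L^r$. Hence

$$u_k\le\|\max(U,V)\|_r+\|\min(U,V)\|_r+a.$$

The first term is at most $2^{1/r}u_s$. For $t\ge as^\kappa$,

$$P\{U>t,\,V>t\}\le P\{U>t\}^2+\eta P\{U>t\}\le2\eta P\{U>t\}.$$

Integration gives $E\min(U,V)^r\le(as^\kappa)^r+2\eta u_s^r$. Thus $u_k\le\lambda u_s+2ak^\kappa$. Since $s\le k/2$, induction proves the assertion with $C=2/(1-\lambda2^{-\kappa})$. $\square$

*Proof of Theorem 2.* Fix $N$, and write $A=A_N$, $S=S_N(\theta)$. We may assume $0<A<\infty$. All constants below depend only on $\kappa$ and $r$. Take $\eta$ from Lemma 3 and put $\varepsilon_0=\min(\eta,1/80)$.

If $\varepsilon(2^j)>\varepsilon_0$ whenever $2^j\le N$, then $S\ge\varepsilon_0^\theta\log_2N$, and (3) follows from $\|H_N\|_r\le NA$. Otherwise let $i\ge0$ be the least integer with $\varepsilon(2^i)\le\varepsilon_0$, and put $j_0=2i+7$. Since $S\ge i\varepsilon_0^\theta$,

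$$2^{j_0}\le Ce^{CS}. \tag{9}$$

*Step 1. Independent blocks.* Let $G(k,m)$ be the value of $H$ on the concatenation of $m$ independent copies of $(\xi^1,\dots,\xi^k)$, with $G(k,0)=0$. Thus $G(1,m)$ has the law of $H_m^*$, and $G(N,1)$ has the law of $H_N$. For $j\ge j_0$, let $B_j$ be the least number, not smaller than $2^{j_0}A$, such that

$$EG(k,m)\le B_j(km)^\kappa\qquad\text{whenever }k\le2^j,\ km\le N. \tag{10}$$

Sorting the observations by their position in the block splits them into $k$ lists, each of which is an independent sample of size $m$. So $EG(k,m)\le kAm^\kappa$, and $B_{j_0}=2^{j_0}A$.

By Markov's inequality, Lemma 3 applies with $q=2^i$ and $a=B_j/\eta$. It gives $\|G(k,1)\|_r\le CB_jk^\kappa$ for $k\le\min(2^j,N)$.

Now fix $k$ and regard $H$ as a subadditive statistic of a list of blocks of length $k$. Apply Lemma 3 to the independent sequence of blocks, with $q=1$ and $a=CB_jk^\kappa$. We obtain

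$$\|G(k,m)\|_r\le CB_j(km)^\kappa\qquad\text{whenever }k\le2^j,\ km\le N. \tag{11}$$

*Step 2. Doubling the block length.* Let $j\ge j_0$, $2^j<k\le2^{j+1}$ and $km\le N$. Put $q_j=2^{\lfloor j/2\rfloor}$, and write $k=2s+w$ with $w\in\{q_j,q_j+1\}$. Then $1\le s,w\le2^j$ and $w/k\le2^{1-j/2}$.

Split each of the $m$ blocks into a left part of length $s$, a middle part of length $w$ and a right part of length $s$. Put

$$\delta=2\varepsilon(q_j)+2^{-j}.$$

Since $q_j\ge2^i$ and $j\ge7$, we have $\delta\le1/40+1/128<1/20$. Apply Lemma 1 to the left and right parts, independently in each block. By subadditivity, $G(k,m)$ is at most the sum of the values of $H$ on the following four lists.

* *The middle parts.* By (10), their contribution has mean at most $B_j(wm)^\kappa$.
* *The deleted left parts.* By assertion 1 of Lemma 1, their number is binomial with parameters $m$ and $\delta$. Given this number, they are independent copies of $(\xi^1,\dots,\xi^s)$. By (10) and Jensen's inequality, the mean is at most $B_j(\delta sm)^\kappa$.
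* *The deleted right parts.* The same bound holds.
* *All kept left and right parts together.* Call the value of $H$ on this list $\Phi$.

The function $\Phi$ is invariant under permutations of the right parts, including those replaced by $\partial$. So Lemma 2 applies, with $\chi/(1-\chi)\le16\delta$. Under $E_0$, given their number, the kept parts are at most $2m$ independent copies of $(\xi^1,\dots,\xi^s)$. By (10), (11) and $r\ge2$,

$$E\Phi\le B_j(2sm)^\kappa(1+C\sqrt\delta).$$

We add the four bounds and divide by $(km)^\kappa$. This yields

$$B_{j+1}\le B_j\big(1+C\sqrt\delta+2\delta^\kappa+2\cdot2^{-j\kappa/2}\big)\le B_j\exp\big\{C\varepsilon(q_j)^\theta+C2^{-j\theta/2}\big\}. \tag{12}$$

*Step 3. Iteration.* Let $J=\max(j_0,\lceil\log_2N\rceil)$, and multiply the inequalities (12) for $j_0\le j<J$. The numbers $q_j$ that occur are powers of two not exceeding $N$, and each occurs at most twice. Together with (9), this gives $B_J\le Ce^{CS}A$. Now (11), with $j=J$, $k=N$ and $m=1$, proves (3).

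*Step 4. Markov chains.* For a Markov chain, $\rho(k)$ and $\beta(k)$ are the coefficients of the pair $(\xi^1,\xi^{1+k})$ [2]. Let $Q$ be the $\tau$-step transition operator on $L^2(\mu)$, and let $\Pi$ be the projection onto the constants. Then $\|Q-\Pi\|=\rho(\tau)$ and $Q^k-\Pi=(Q-\Pi)^k$. Hence $\rho(k\tau)\le4^{-k}$.

The Jordan decomposition used in Lemma 1 gives $Q-\Pi=Q_+-Q_-$, where $Q_+$ and $Q_-$ are given by positive kernels. The kernel of $Q_-$ has a density with values in $[0,1]$ and integral $\beta(\tau)$. Its Hilbert–Schmidt norm is therefore at most $\sqrt{\beta(\tau)}\le1/4$. It follows also that $\|Q_+\|\le\varepsilon(\tau)\le1/4$.

Expand $(Q_+-Q_-)^k$ into $2^k$ products. The product $Q_+^k$ corresponds to a positive measure on $Z\times Z$ of mass at most $4^{-k}$. Every other product has Hilbert–Schmidt norm at most $4^{-k}$, so it corresponds to a measure of total variation at most $4^{-k}$. Thus $\beta(k\tau)\le2^{-k}$.

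Consequently, for the chain observed at every $\tau$-th step, the sums $S_N(\theta)$ are bounded by a constant depending only on $\theta$. Split the sample into residue classes modulo $\tau$, of sizes $N_1,\dots,N_\tau$, and apply (3) to each nonempty class. Subadditivity and $\sum_iN_i^\kappa\le\tau^{1-\kappa}N^\kappa$ give (4). $\square$

*Proof of Theorem 4.* Put $D_N=(\max_Tp_N-\max_Tp)^+$. This is a convex functional of the empirical measure, with values in $[0,1]$. We bound $ED_m^*$ by the support constraint argument of the scenario approach [3].

For $I\subset\{1,\dots,m\}$, let $y_I$ be the point of least norm in $T\cap\bigcap_{i\in I}K(\xi^i)$, when this set is nonempty. The sets $K(\xi^i)$, $i\in I$, have a common point, but they have none in the convex set $T\cap\{\|x\|<\|y_I\|\}$. By Helly's theorem, $y_I=y_{I'}$ for some $I'\subset I$ with $|I'|\le n$.

Take for $I$ the set of observations whose constraints hold at a maximizer of $p_m^*$ on $T$. We see that the maximum is attained at one of the at most $(m+1)^n$ points $y_{I'}$ with $|I'|\le n$. For each $I'$, condition on the observations in $I'$ and apply Hoeffding's inequality to the others. This gives

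$$P\{D_m^*>n/m+t\}\le(m+1)^ne^{-2mt^2}.$$

Since also $D_m^*\le1$, we obtain $ED_m^*\le C\sqrt{n\ln(m+1)/m}$. Theorem 2 with $\kappa=1/2$ now gives $\|D_N\|_r\le t_N$, and (5) follows from Markov's inequality.

Next let $y<v(\alpha-t)$. On the compact convex set $\{x\in X:c(x)\le y\}$ we have $p<\alpha-t$. By (5), this set contains an empirically feasible point with probability at most $(t_N/t)^r$. These events increase with $y$. Letting $y\uparrow v(\alpha-t)$ shows that the left inequality in (6) fails with probability at most $(t_N/t)^r$.

The right inequality is trivial if $v(\alpha+t)=+\infty$. Otherwise let $x$ attain $v(\alpha+t)$. The functional $(p(x)-p_N(x))^+$ is convex, and its mean for $m$ independent observations is at most $m^{-1/2}$. By Theorem 2, its $L^r$ norm is at most $t_N$, after enlarging $C$ if necessary. So $x$ is empirically feasible outside an event of probability at most $(t_N/t)^r$. This proves (6). $\square$

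## 5. Conclusion

For costs bounded below, a rate $N^{-\gamma}$ with $0<\gamma<1$ for the empirical optimal value needs to be proved only for independent observations. Every stationary $(\rho,\beta)$-mixing sequence with the same marginal law inherits it up to a factor $N^{o(1)}$. Under a logarithmic mixing condition, far weaker than the summability assumed in [11], the factor is bounded. The comparison uses only symmetry and subadditivity. It therefore also reaches problems, such as convex chance constrained programs with infinitely many constraints, in which there is no uniform convergence.

Examples 1–3 show that both mixing conditions are needed, and that the exact transfer fails at $\gamma=1$. We do not claim that the logarithmic condition is the weakest possible. The proof uses stationarity, and we leave the nonstationary case open.
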